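\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][]{\par\medskip\noindent{\em Proof{#1}.}\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cJ}{\overline{\mathcal{J}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\FA}{F_{\mathrm{A}}}
\newcommand{\FB}{F_{\mathrm{B}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Attainability of identity coefficients in finite pedigrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
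\maketitle

\begin{abstract}
The identity coefficients of $m$ diploid individuals are the probabilities of
the patterns in which their genes at a locus can be identical by descent. A
pedigree determines these coefficients, but not every probability vector comes
from a pedigree, and the attainable vectors have been described only in special
cases such as non-inbred pairs. The gap matters for inference. Biallelic
genotypes cannot separate certain coefficient vectors, but this ambiguity has a
genealogical meaning only when the competing vectors are attainable.

We give an algorithmic solution of the attainability problem, for any number of
individuals and arbitrary inbreeding, outside a boundary of zero volume. The
closure of the attainable set is a full-dimensional region, and an interior
point comes from a finite pedigree if and only if its coordinates are dyadic
rationals. Every pedigree, however large, is matched within~$\epsilon$ by one
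with $O(m^4\epsilon^{-6}\log^2(m/\epsilon))$ members, so the region can be
computed to any precision. As a consequence, assuming a pedigree makes no
additional polynomial relatedness parameter identifiable. It does narrow the
ambiguity: biallelic loci determine the fraternity coefficient up to the product
of the two inbreeding coefficients, and this bound is attained.
\end{abstract}

\section{Introduction}
Genes in a pedigree are {\em identical by descent} (IBD) when they are copies of
one founder gene. At an autosomal locus, the four genes of two individuals fall
into one of nine IBD patterns, or {\em identity modes}. Their probabilities
$\Delta_1,\dotsc,\Delta_9$ are the {\em identity coefficients}~\cite{Jacquard}.
The same description applies to larger groups~\cite{Thompson.multiple}, and
recursive algorithms compute the coefficients from a given
pedigree~\cite{Karigl,WeeksLange}.

Recovering the coefficients from genotypes is more delicate.
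Cs\H{u}r\"os~\cite{Csuros} found a direction in which they can be moved without
changing the genotype distribution at any biallelic locus. In particular, the
fraternity coefficient cannot in general be estimated from independent biallelic
markers (see also~\cite{GarciaCortes}). That analysis, its counterpart for more
genes~\cite{SteifTykesson}, and constrained estimators~\cite{Graffelman} treat
the coefficients as an arbitrary probability vector.

Pedigrees are more restrictive. Thompson~\cite{Thompson.restriction} proved in
1976 that non-inbred pairs satisfy $\Delta_8^2\ge4\Delta_7\Delta_9$, and
Vigeland~\cite{Vigeland} realized the whole admissible part of this
two-dimensional family by allowing inbred founders. The general case has
remained open. The closest work is that of Mostad, Egeland and
Vigeland~\cite{MEV}, who give a method for deriving restrictions for any number
of individuals and use it to find unattainable regions for pairs. Which
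probability vectors, then, do come from pedigrees? And does the biallelic
ambiguity survive when only those vectors are admitted?

Restrictions bound the attainable set from the outside. To our knowledge, there
has been neither a general sufficient condition for attainability nor a
procedure guaranteed to find every unattainable region. Here we provide both. We
bound the size of the pedigrees that need to be examined at a given precision,
and we show that inside the resulting region the only obstruction is that
Mendelian probabilities are binary fractions. We then return to identifiability
and find the sharp bound on the biallelic ambiguity among pedigrees.

\section{Theory}
\subsection{Pedigrees and attainable identity coefficients}
A {\em pedigree} is a finite set of males and females in which each member
either is a founder or has a father and a mother in the set, and nobody is their
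own ancestor. All founder genes are distinct. Each meiosis transmits one of the
parent's two genes according to an independent fair coin.

Fix $m$ members and number their $n=2m$ genes. Identity by descent defines a
random partition~$\Pi$ of $\{1,\dotsc,n\}$. A {\em detailed} identity mode is a
partition. A {\em condensed} mode is a partition up to exchanging the two genes
within individuals. For $m=2$ there are 15 detailed modes and Jacquard's nine
condensed modes. Our general results hold in either convention, and $\bD$
denotes the vector of mode probabilities.

\begin{definition}
A probability vector~$\bD$ is {\em attainable} if it gives the identity
coefficients of $m$ members of some pedigree. The set of attainable vectors
is~$\J$, and its closure is~$\cJ$.
\end{definition}

Distances are Euclidean. Interior, boundary and volume refer to the hyperplane
$\sum_i\Delta_i=1$. A vector is {\em dyadic} if it becomes integral when
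multiplied by a power of two. A pedigree with $N$ members has at most $2N$
meioses, so $4^N\bD$ is integral and every attainable vector is dyadic.

\subsection{Approximation by small pedigrees}
A pedigree may accumulate relatedness through arbitrarily many remote loops, so
cutting it off after a fixed number of generations can change its coefficients
substantially. Nevertheless, a different pedigree of bounded size always has
nearly the same coefficients.

\begin{theorem}\label{tm:small}
There is an absolute constant~$c$ such that, for all $m\ge1$ and
$0<\epsilon\le1/2$, every point of~$\cJ$ is within distance~$\epsilon$ of the
identity coefficients of a pedigree with at most
\begin{equation}\label{eq:size}
c\,m^4\epsilon^{-6}\log^2(m/\epsilon)
\end{equation}
members.
\end{theorem}

The bound is polynomial in~$m$, although the number of modes grows faster than
exponentially. The proof first reduces the pedigree to a network that is narrow
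but may still be very deep. A narrow population has a limited amount of
heterozygosity to lose. This limits the number of segregation events that
matter, and all the others can be fixed at random.

\subsection{Exact attainability}
Our main result recovers $\J$ from its closure, except on the boundary.

\begin{theorem}\label{tm:exact}
For every $m\ge1$, the following hold.
\begin{enumerate}
\item[(i)] The set $\cJ$ is the closure of its interior, and its boundary has
volume zero.
\item[(ii)] An interior point of~$\cJ$ is attainable if and only if it is
dyadic.
\item[(iii)] Suppose that $2^b\bD$ is integral for an integer $b\ge1$, and that
$\cJ$ contains the ball of radius $\epsilon\le1/2$ around~$\bD$. Then $\bD$ is
attained by a pedigree with at most $c_m(b+\epsilon^{-13m})$ members, where
$c_m$ depends only on~$m$.
\end{enumerate}
\end{theorem}

For pairs, part~(i) says that Jacquard's coefficients range densely over an
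eight-dimensional region with no lower-dimensional appendages. For every~$m$,
the only polynomial equations valid in all pedigrees are the consequences of
$\sum_i\Delta_i=1$. Part~(ii) also excludes congruence conditions on the
numerators of the coefficients. The linear dependence on~$b$ in part~(iii) is
optimal, since a coefficient with reduced denominator~$2^b$ requires at least
$b/2$ members.

\begin{corollary}\label{cor:decide}
The distance from a rational probability vector to~$\cJ$ can be computed to any
prescribed precision. There is an algorithm that decides attainability for every
rational probability vector outside the boundary of~$\cJ$, and returns a
pedigree when one exists.
\end{corollary}

Thus every point outside~$\cJ$ can be excluded, together with a neighborhood, by
a finite computation. The boundary is a real exception to part~(ii). For
example, the vector with $\Delta_1=1$ is dyadic and is approached under repeated
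sib mating, but no finite pedigree attains it. The vector of full siblings is a
boundary point that is attained.

\subsection{Identifiability among pedigrees}
At a marker locus, each IBD class receives an independent allele drawn from the
population frequencies. The joint genotype distribution is therefore a linear
function of~$\bD$. Consider any collection of loci, with any numbers of alleles
and with rational allele frequencies, and let $\mathcal{N}$ be the common null
space of their linear maps. Call two pedigrees {\em indistinguishable} if they
give the same genotype distribution at each of these loci.

\begin{theorem}\label{tm:transfer}
If $\bD$ is attainable and interior to~$\cJ$, then the attainable points of
$\bD+\mathcal{N}$ are dense in a neighborhood of~$\bD$ within $\bD+\mathcal{N}$.
A polynomial~$\theta$ takes equal values on all indistinguishable pedigrees if
and only if $\theta(\bD+\bz)=\theta(\bD)$ for all probability vectors~$\bD$ and
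all $\bz\in\mathcal{N}$.
\end{theorem}

So the linear algebra of the simplex correctly determines which polynomial
parameters are identifiable among pedigrees. It can still overstate the size of
the ambiguity.

Consider two individuals A and~B, with the usual numbering of condensed modes.
In mode~1 all four genes are IBD. In mode~2 the genes form two IBD pairs, one
within each individual. In modes 3 and~5 exactly three genes are IBD, including
both genes of A or of~B, respectively. In modes 4 and~6 the only IBD pair lies
within A or within~B, respectively. The remaining modes 7, 8 and~9 have two, one
and no IBD pairs, all between the individuals. The inbreeding coefficients are
\begin{equation}\label{eq:inbreeding}
\FA=\Delta_1+\Delta_2+\Delta_3+\Delta_4,\qquad
\FB=\Delta_1+\Delta_2+\Delta_5+\Delta_6 .
\end{equation}
Cs\H{u}r\"os~\cite{Csuros} showed that the null space at a biallelic locus with
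minor-allele frequency $0<p<1/2$ and $q=1-p$ is spanned by
\begin{equation}\label{eq:null}
\begin{aligned}
\bz_1&=(0,1,0,-1,0,-1,-1,2,0),\\
\bz_2&=(0,0,0,0,0,0,1,-2,1)+pq\,(-1,-1,2,0,2,0,-2,0,0).
\end{aligned}
\end{equation}
The vector~$\bz_1$ is a null vector at every allele frequency.

\begin{theorem}\label{tm:ambiguity}
Suppose that two pedigrees give the same genotype distributions for A and~B at
two biallelic loci with different minor-allele frequencies in $(0,1/2)$. Then
they have the same $\FA$ and~$\FB$, and their identity coefficients differ by
$\xi\bz_1$ with
\begin{equation}\label{eq:ambiguity}
|\xi|\le\FA\FB .
\end{equation}
Equality holds for some pairs of pedigrees with arbitrarily small positive $\FA$
and~$\FB$.
\end{theorem}

\begin{table}[ht]
\caption{\textbf{Two pedigrees that no biallelic locus separates}}\label{tbl:twins}
\begin{center}
\begin{tabular}{lrrrrrrrrr}
&$\Delta_1$&$\Delta_2$&$\Delta_3$&$\Delta_4$&$\Delta_5$&$\Delta_6$&$\Delta_7$&$\Delta_8$&$\Delta_9$\\
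\hline
Pedigree I &0&1&8&55&4&11&1&166&778\\
Pedigree II&0&0&8&56&4&12&2&164&778\\
\hline
\end{tabular}
\end{center}
{\footnotesize Entries are in units of $1/1024$. In both pedigrees $\FA=1/16$
and $\FB=1/64$, so \eqref{eq:ambiguity} holds with equality. The pedigrees are
described in Appendix~\ref{app:ident}.}
\end{table}

The sum $\theta=\Delta_1+\Delta_2+\Delta_7$ is unchanged along~$\bz_1$, and the
proof places the fraternity coefficient $\Delta_1+\Delta_7$ in the interval
$[\theta-\FA\FB,\theta]$. For the genealogy of Queen Victoria and Prince Albert
analyzed in~\cite{Csuros}, $\FA=2^{-10}$ and $\FB=3\cdot2^{-8}$. Along~$\bz_1$,
non-negativity allows $2^{20}\Delta_7$ to range from 4422 to 5088. Among
pedigrees it must lie between 5076 and 5088.

\section{Discussion}
The attainability problem has a geometric part, which is to locate~$\cJ$, and an
arithmetic part, which is to say which of its points are reached by finitely
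many meioses. Theorem~\ref{tm:small} reduces the first to a finite computation
at each precision. Theorem~\ref{tm:exact} settles the second throughout the
interior. Admitting selfing or inbred founders, as is sometimes convenient, does
not enlarge~$\cJ$, because the proof of Theorem~\ref{tm:small} applies to the
gene networks of such pedigrees too. Our constructions need neither device,
although they use overlapping generations and matings between close relatives
freely.

For estimation, the results show that the obstruction found in~\cite{Csuros}
occurs among actual genealogies, and that it is typical of them: by Theorems
\ref{tm:exact} and~\ref{tm:transfer}, a dense subset of~$\J$ consists of vectors
with infinitely many attainable biallelic equivalents. On the other hand, loci
with varying allele frequencies give access to seven parameters of pairwise
relatedness~\cite{Ackerman}, and Theorem~\ref{tm:ambiguity} confines the eighth
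to an interval of second order in the inbreeding levels. This conclusion
concerns one fixed pedigree. It need not hold for coefficients averaged over
pairs with different pedigrees.

Several ingredients of the proofs are borrowed. The first reduction in
Theorem~\ref{tm:small} is a sequential form of Maurey's empirical
method~\cite{Pisier}, and the second rests on the classical decay of
heterozygosity in a finite population~\cite{Wright}. Dyadic weights are
implemented by trees of fair coins, in the manner of Knuth and
Yao~\cite{KnuthYao}. The coordinates of Appendix~\ref{app:algebra} are
generalized kinship coefficients~\cite{Karigl,WeeksLange}. The passage from
approximate to exact attainment adapts a standard argument about interiors of
reachable sets in control theory~\cite{Jurdjevic}. The inequality
$\Delta_2\le\FA\FB$ behind Theorem~\ref{tm:ambiguity} is an instance of the
disjoint-occurrence inequality~\cite{BK,Reimer}, and we do not claim it as new.

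The boundary remains open. We do not obtain explicit equations for it, even for
pairs, and we do not know whether finitely many polynomial inequalities
describe~$\cJ$. Nor do we know whether attainability is decidable at dyadic
boundary points, which include all dyadic points of~$\cJ$ with a vanishing
coefficient. Finally, the algorithm of Corollary~\ref{cor:decide} is an
exhaustive search and is not meant for practical use.

\appendix
\section{Gene networks and weighted pedigrees}
A {\em network} is a finite acyclic directed graph with $n$ marked vertices, the
{\em sources}, which need not be distinct. Arcs lead from a vertex~$v$ to its
{\em parents}~$u$ and carry weights $w_v(u)\ge0$ of total at most~1.
Independently of the other vertices, $v$ chooses the parent~$u$ with probability
$w_v(u)$, and {\em stops} with the remaining probability. The {\em lineage} of a
vertex follows these choices until it reaches a vertex that stops. Two sources
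are IBD if their lineages end at the same vertex. This defines $\Pi$ and~$\bD$.
The genes of a pedigree form a network in which every non-founder gene has two
parents, each of weight~$1/2$.

A {\em weighted pedigree} is a network consisting of $n$ {\em sample genes},
which are the sources, and an ordered list of {\em ancestors} with two genes
each. A gene~$g$ has a weight $w_g(H)$ on each ancestor~$H$, divided equally
between the two genes of~$H$. The genes of an ancestor may put weight only on
later ancestors. The weighted pedigree is {\em admissible} if all weights are
non-negative and dyadic, and $\sum_Hw_g(H)<1$ for every~$g$. If $g$ has $r_g$
non-zero weights, all multiples of $2^{-b_g}$ with $b_g\ge1$, then the
{\em size} of the weighted pedigree is $\sum_g(r_g+1)b_g$.

All probabilities in a network are polynomials in its weights. We sometimes
evaluate these polynomials at {\em formal} weights, which may be negative or
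have a total above~1. A polynomial identity established on an open set of proper
parameter values remains true for formal ones.

\begin{claim}\label{cm:realize}
An admissible weighted pedigree of size~$s$ has the same detailed identity
coefficients as a pedigree with $O(s)$ members.
\end{claim}

\begin{proof}
Make every ancestor male. For each gene~$g$ we build a separate group of
individuals that transmits it. Write $r=r_g$ and $b=b_g$. The intervals
\[
I_j=[1-2^{1-j},\,1-2^{-j}),\qquad j=1,\dotsc,b,
\]
partition $[0,1-2^{-b})$. Starting from~0, lay out consecutive segments of
lengths $w_g(H)$. They fit into $[0,1-2^{-b})$ by admissibility. Call their right
endpoints {\em cuts}.

Create an individual for each~$I_j$. Whenever an individual's interval has a cut
in its interior, give it a new father and mother, corresponding to the two
halves of the interval. Otherwise call the individual a {\em leaf}. The father
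of a leaf $I\subseteq I_j$ is the ancestor whose segment contains~$I$, or a new
founder if there is none. Its mother is $I_{j+1}$, or a new founder if $j=b$.
The individuals $I_2,\dotsc,I_b$ are female. The individual~$I_1$ transmits~$g$,
and is male or female according as $g$ is paternal or maternal. A cut is
interior to at most $b$ of the intervals, so the group has $O((r+1)b)$ members.

By induction on~$j$, the lineage of~$g$ reaches $I_j$ with
probability~$2^{1-j}$. It therefore reaches a leaf~$I$ with probability~$2|I|$,
and passes from there to the leaf's father with probability~$|I|$. Hence it
leaves the group through~$H$ with probability $w_g(H)$, and is equally likely to
take either gene of~$H$. Lineages enter the group only through~$g$, and
different groups use different meioses. Ending at a new founder thus has the
same effect as stopping at~$g$.
\end{proof}

In a network, lineages that reach the same vertex always merge. In a pedigree,
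lineages that reach the same individual may not. The next claim bridges this
difference in two ways.

\begin{claim}\label{cm:network}
(i) Suppose that a network has $M-n$ vertices, each with at most two parents.
For $0<\epsilon\le1/2$, its coefficients are within~$\epsilon$ of those of an
admissible weighted pedigree of size $O(M\log^2(M/\epsilon))$ with one non-zero
weight at each sample gene.

(ii) A network with formal dyadic weights has exactly the same coefficients as
some weighted pedigree with formal dyadic weights.
\end{claim}

\begin{proof}
Define a variant of the network process with a parameter~$\phi$. Treat lineages
that have merged as one particle, and process children before parents. The
particles at~$v$ are assigned independently and uniformly to two slots, and
those in the same slot merge. If both slots are occupied, the two particles
merge with probability~$\phi$. Each remaining particle then moves or stops
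according to~$w_v$, independently. The final particles are the blocks of~$\Pi$.
Its distribution is a polynomial in $\phi$ and the weights. At $\phi=1$ it is
the distribution of the original network, and in general it is within
$M(1-\phi)$ of that distribution in total variation.

To obtain the variant from a weighted pedigree, replace each vertex~$v$ by
ancestors $H_v^1,\dotsc,H_v^\ell$. Both genes of $H_v^\ell$ have weight $w_v(u)$
on $H_u^1$, for each parent~$u$. If $v$ is the $i$th source, sample gene~$i$ has
weight~1 on~$H_v^1$.

(i) For $j<\ell$, give both genes of $H_v^j$ weight~1 on $H_v^{j+1}$. This
realizes $\phi=1-2^{1-\ell}$. Now replace every non-zero weight by the largest
multiple of $2^{-\ell}$ strictly below it. The result is admissible and has size
$O(M\ell^2)$. The total variation error is $O(M\ell2^{-\ell})$, so
$\ell=O(\log(M/\epsilon))$ suffices.

(ii) Take $\ell=2$. Give one gene of $H_v^1$ weight~1 on $H_v^2$. Give the other
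gene weight $2\phi$ on $H_v^2$ and weight $(1-2\phi)w_v(u)$ on each~$H_u^1$.
This realizes the variant for $0\le\phi\le1/2$ and all proper weights. The two
distributions are therefore equal as polynomials, and we may put $\phi=1$.
\end{proof}

\section{Sampling lineages and loss of heterozygosity}\label{app:small}

\begin{proof}[ of Theorem~\ref{tm:small}]
It suffices to approximate points of~$\J$. We do so by an admissible weighted
pedigree of size $O(n^4\epsilon^{-6}\log^2(n/\epsilon))$ with one non-zero
weight at each sample gene. Claim~\ref{cm:realize} then gives the theorem.

\step{Unbiased reweighting.}
Consider a network in which every vertex either has no parents (a founder) or
has at most two parents with weights summing to~1. List the non-founders as
$v_1,\dotsc,v_T$, children before parents. Let $w_t$ be the weights and
$\omega_t$ the choice of~$v_t$. Let $f(\omega)$ be the unit coordinate vector of
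the resulting identity mode, so that $\bD(w)=\EXP_wf$. Put
\[
D_t=\EXP_w[f\mid\omega_1,\dotsc,\omega_t]-\EXP_w[f\mid\omega_1,\dotsc,\omega_{t-1}].
\]
By orthogonality, $\sum_t\EXP_w\|D_t\|^2\le1$. Let $L_t$ be the event that the
lineage of some source visits~$v_t$. It depends only on
$\omega_1,\dotsc,\omega_{t-1}$, and $D_t=0$ outside~$L_t$.

Suppose that we successively replace $w_1,w_2,\dotsc$ by random probability
vectors $w_1',w_2',\dotsc$, where $w_t'$ has conditional mean~$w_t$ given the
earlier steps. Write $\EXP'$ and $\PROB'$ for averages over
$\omega_1,\dotsc,\omega_{t-1}$ under the new weights, and put
\[
q_t=\PROB'(L_t),\qquad g_t(u)=\EXP'D_t(\omega_1,\dotsc,\omega_{t-1},u).
\]
Step~$t$ changes~$\bD$ by $\sum_uw_t'(u)g_t(u)$, while $\sum_uw_t(u)g_t(u)=0$.
The changes are thus martingale differences. With $\EXP$ denoting the average
over the reweighting,
\begin{equation}\label{eq:martingale}
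\EXP\|\bD(w')-\bD(w)\|^2=\sum_t\EXP\Bigl\|\sum_uw_t'(u)g_t(u)\Bigr\|^2 .
\end{equation}
Successive conditioning also gives
\begin{equation}\label{eq:unbiased}
\EXP\,\EXP'h=\EXP_wh
\quad\text{for every fixed function $h$ of }\omega_1,\dotsc,\omega_{t-1}.
\end{equation}

\step{Reducing the width.}
Start with the gene network of the pedigree. Fix an integer $R\ge1$ and put $R$
tokens on each source. At step~$t$, let $R_t$ be the number of tokens on~$v_t$.
Move each of them independently to a parent drawn from~$w_t$, and let $w_t'$ be
the empirical distribution of these moves. If $R_t=0$, put $w_t'=w_t$.

Under the new weights, the expected number of the $n$ source lineages that
visit~$v_t$ is $R_t/R$. Indeed, both quantities obey the same recursion: the
number of sources at~$v_t$ plus the weighted inflow from its children.
Consequently,
\begin{equation}\label{eq:visit}
q_t\le R_t/R .
\end{equation}
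If $R_t=0$, then $g_t=0$. Otherwise the Cauchy--Schwarz inequality gives
$\|g_t(u)\|^2\le q_t\,\EXP'\|D_t(\cdot,u)\|^2$. The conditional second moment of
the change at step~$t$ is then
\[
\frac1{R_t}\sum_uw_t(u)\|g_t(u)\|^2
\le\frac1R\sum_uw_t(u)\,\EXP'\|D_t(\cdot,u)\|^2 .
\]
By \eqref{eq:martingale} and~\eqref{eq:unbiased},
$\EXP\|\bD(w')-\bD(w)\|^2\le1/R$. Fix an outcome~$\hat w$ with error at most
$R^{-1/2}$, together with its token moves. Delete the vertices that no token
visited, since they are unreachable from the sources.

\step{Total heterozygosity.}
Let $d(u,u')$ be the probability under~$\hat w$ that the lineages of $u$
and~$u'$ end at different founders. Call $v_t$ {\em branching} if it sent
$k_t\ge1$ tokens to a parent~$u$ and $k_t'\ge1$ tokens to another parent~$u'$.
In that case put $d_t=d(u,u')$. We claim that
\begin{equation}\label{eq:het}
\sum_{v_t\text{ branching}}2k_tk_t'd_t\le(nR)^2 .
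\end{equation}
Replay the token moves, and follow the sum of~$d$ over the positions of all
ordered pairs of tokens. At step~$t$, a token at $y\ne v_t$ sits on a founder or
on a later vertex. The lineage of~$y$ cannot visit~$v_t$, so
$d(v_t,y)=\sum_u\hat w_t(u)d(u,y)$. The tokens leave~$v_t$ in exactly the
proportions~$\hat w_t$. Hence the pairs with just one token on~$v_t$ make no net
change to the sum. The pairs with both tokens on~$v_t$ increase it by
$2k_tk_t'd_t$ if $v_t$ is branching, and by zero otherwise. The sum stays
between 0 and $(nR)^2$, which proves~\eqref{eq:het}.

\step{Reducing the number of branching vertices.}
Reweight again, now with $\hat w$ in the role of~$w$ and with $D_t$, $g_t$,
$q_t$ redefined accordingly. For a branching vertex with parents $u,u'$, put
\[
\sigma_t^2=\hat w_t(u)\|g_t(u)\|^2+\hat w_t(u')\|g_t(u')\|^2
=\frac{k_tk_t'}{R_t^2}\,\|g_t(u)-g_t(u')\|^2 .
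\]
This number is determined before step~$t$. Changing $\omega_t$ from $u$ to~$u'$
can affect~$\Pi$ only if $L_t$ occurs and the lineages of $u$ and~$u'$ end at
different founders. The latter event depends only on later choices. Therefore
$\|g_t(u)-g_t(u')\|\le\sqrt2\,q_td_t$. By \eqref{eq:unbiased}
and~\eqref{eq:visit}, $\EXP q_t\le R_t/R$. Now \eqref{eq:het} gives
\begin{equation}\label{eq:sigma}
\sum_t\EXP\sigma_t\le\frac1R\sum_t\sqrt{2k_tk_t'}\;d_t
\le\frac1R\sum_t2k_tk_t'd_t\le n^2R,
\end{equation}
where the sums run over branching vertices.

Put $\rho=(nR)^{-2}$. If $\sigma_t>\rho$, keep the weights of~$v_t$. Otherwise
draw one parent from~$\hat w_t$ and give it weight~1. In the second case the
change in~$\bD$ has conditional second moment $\sigma_t^2\le\rho\sigma_t$. By
\eqref{eq:martingale} and~\eqref{eq:sigma}, the expected squared error is at
most $\rho n^2R=1/R$. The expected number of branching vertices kept is at most
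$n^2R/\rho=n^4R^3$. By Markov's inequality, some outcome has squared error at
most $3/R$ and at most $3n^4R^3$ branching vertices.

In that outcome, redirect every source and every arc to the first branching
vertex or founder that it leads to, and delete unreachable vertices. This does
not change~$\Pi$. The remaining network has $O(n^4R^3)$ vertices, each with at
most two parents. Its coefficients are within $(1+\sqrt3)R^{-1/2}$ of the
original ones. Take $R=\lceil36/\epsilon^2\rceil$ and apply
Claim~\ref{cm:network}(i) with error~$\epsilon/2$.
\end{proof}

\section{An algebra of identity coefficients}\label{app:algebra}
In this appendix, constants may depend on~$m$. Let $\tau$ range over the
partitions of subsets of $\{1,\dotsc,n\}$ that have no singleton blocks,
including the empty partition. The union of the blocks is the {\em support}
$\supp\tau$. Let $\mathcal{A}$ be the commutative real algebra with
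basis~$\mu_\tau$, in which $\mu_\tau\mu_\sigma=\mu_{\tau\cup\sigma}$ if the
supports are disjoint and $\mu_\tau\mu_\sigma=0$ otherwise. Its unit is
$\mu_\emptyset=1$. We encode detailed identity coefficients by
\[
U=\sum_\tau u_\tau\mu_\tau,\qquad
u_\tau=\PROB\{\Pi\text{ restricted to }\supp\tau\text{ equals }\tau\}.
\]
Deleting singleton blocks matches the partitions of $\{1,\dotsc,n\}$ with the
indices~$\tau$. Under this matching, $u_\tau$ is the probability of the
partition indexed by~$\tau$, plus those of some partitions with strictly larger
support. The change of coordinates is unitriangular over the integers, so it
preserves dyadic points in both directions.

The hyperplane of total probability~1 becomes the set~$G$ of elements with
constant term~1. For $U\in G$ the element $U-1$ is nilpotent. Hence $G$ is a
group, inversion is a polynomial map with integer coefficients, and $\log U$ is
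a polynomial in~$U$. For $\alpha\in\mathbb{R}^n$, let $\delta_\alpha$ be the
algebra homomorphism that multiplies $\mu_\tau$ by
$\prod_{i\in\supp\tau}\alpha_i$. A scalar subscript means that all $\alpha_i$
are equal.

From now on, the sources of a network are distinct and have no children, as in a
weighted pedigree. We use two rules.
\begin{itemize}
\item {\em Scaling.} Multiplying the weights of source~$i$ by~$\alpha_i$, for
every~$i$, replaces $U$ by~$\delta_\alpha U$.
\item {\em Gluing.} Identifying the corresponding sources of two otherwise
disjoint networks, and keeping all weights, gives the product~$UU'$.
\end{itemize}
Indeed, in the event defining~$u_\tau$, no source in $\supp\tau$ can stop,
because $\tau$ has no singletons, and the other sources are irrelevant. In a
glued network, each block must enter one of the two parts as a whole, and the
parts are independent. This proves the rules for small non-negative source
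weights. They extend to formal weights as polynomial identities.

\begin{claim}\label{cm:generate}
For every $\tau\ne\emptyset$, some network with formal dyadic weights has
$U=1+\mu_\tau$.
\end{claim}

\begin{proof}
A {\em rooted} network has an additional marked vertex, the root, which is not a
source and has no parents. Enlarge $\mathcal{A}$ to the algebra with basis
$x_C\mu_\tau$, where $C\subseteq\{1,\dotsc,n\}$ is disjoint from $\supp\tau$ and
$x_\emptyset=1$. The support of this basis element is $C\cup\supp\tau$. The
product of $x_C\mu_\tau$ and $x_{C'}\mu_{\tau'}$ is
$x_{C\cup C'}\mu_{\tau\cup\tau'}$ if their supports are disjoint, and zero
otherwise. Write $x_i$ for $x_{\{i\}}$ and $\mu_C$ for $\mu_{\{C\}}$.

Encode a rooted network by the element~$Y$ whose coefficient at $x_C\mu_\tau$ is
the probability that the lineages in~$C$ end at the root, while those in
$\supp\tau$ end elsewhere and are partitioned as~$\tau$. Define an
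$\mathcal{A}$-linear map into~$\mathcal{A}$ by
\[
\avg{1}=1,\qquad\avg{x_i}=0,\qquad\avg{x_C}=\mu_C\quad(|C|\ge2).
\]
Then $U=\avg{Y}$. Let $\cY$ be the set of all $Y$ obtained with formal dyadic
weights. It contains $1+x_i$, from a single arc joining source~$i$ to the root,
and it is closed under dyadic scaling of the sources. If $Y,Y'\in\cY$, then
\begin{equation}\label{eq:operations}
YY',\qquad\avg{Y},\qquad
Y\star Y':=\tfrac12\,Y\avg{Y'}+\tfrac12\avg{YY'}
\end{equation}
belong to~$\cY$. For the first, glue the networks and identify their roots. For
the second, add a new isolated root. For the third, glue the networks, add a new
root, and let the old root of~$Y$ choose between the new root and the old root
of~$Y'$ with equal probabilities.

Let $\cZ$ consist of the elements~$z$ whose terms share one non-empty support
and for which $1+z\in\cY$. It is closed under $\avg{\cdot}$. It is closed under
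dyadic multiples, by scaling one source in the support. It is closed under sums
of elements with the same support, because then $(1+z)(1+z')=1+z+z'$. Also
$(1+z)^{-1}=1-z$, so such factors can be divided out within~$\cY$. Call $z$
{\em centered} if $\avg{z}=0$.

Let $z_1,z_2,z_3\in\cZ$ be centered, with pairwise disjoint supports, and write
$c_{ij}=\avg{z_iz_j}$. We show that
\begin{equation}\label{eq:closure}
c_{12}\in\cZ,\qquad z_1z_2\in\cZ,\qquad c_{23}z_1\in\cZ,
\end{equation}
where the first two statements do not involve~$z_3$. The first follows from
$\avg{(1+z_1)(1+z_2)}=1+c_{12}$. The second then follows from
\begin{align*}
\bigl((1+2z_1)(1+2z_2)\bigr)\star1
&=1+z_1+z_2+2z_1z_2+2c_{12}\\
&=(1+z_1)(1+z_2)(1+z_1z_2+2c_{12}).
\end{align*}
Consequently, $1+z_1+z_2=(1+z_1)(1+z_2)(1-z_1z_2)$ and its inverse lie in~$\cY$,
and so does $1+2z_1+2z_2$. Next,
\begin{align*}
(1+2z_1+2z_2)\star(1+z_3)&=1+z_1+z_2+c_{13}+c_{23}\\
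&=(1+z_1+z_2)(1+c_{13})(1+c_{23})\\
&\qquad\times(1-c_{23}z_1-c_{13}z_2),
\end{align*}
so $c_{23}z_1+c_{13}z_2\in\cZ$. The elements $z_1z_3-c_{13}$ and $z_2z_3-c_{23}$
are centered members of~$\cZ$. The second statement of~\eqref{eq:closure}
therefore also gives
\[
(z_1z_3-c_{13})z_2-(z_2z_3-c_{23})z_1=c_{23}z_1-c_{13}z_2\in\cZ .
\]
Adding these two elements and halving proves the third statement.

For $C\ne\emptyset$, put $y_C=x_C-\avg{x_C}$. We show by induction on~$|C|$ that
$y_C\in\cZ$ and that, when $|C|\ge2$, multiplication by~$\mu_C$ preserves the
centered elements of~$\cZ$ with support disjoint from~$C$. The case $|C|=1$ is
clear. Let $C=C'\cup\{i\}$ with $i\notin C'\ne\emptyset$. Since
$\mu_C=\avg{y_{C'}x_i}$, Equation~\eqref{eq:closure} gives $\mu_C\in\cZ$ and the
assertion about multiplication. Moreover,
\[
x_C=y_{C'}x_i+\avg{x_{C'}}x_i .
\]
The first term is in~$\cZ$ by~\eqref{eq:closure}. The second is zero or is
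in~$\cZ$ by induction. Hence $y_C\in\cZ$.

Finally, choose a block~$C$ of~$\tau$ and an element $i\in C$. By the preceding
paragraph, $z=\mu_{\tau\setminus\{C\}}\,y_{C\setminus\{i\}}$ is a centered
element of~$\cZ$. Thus $\mu_\tau=\avg{zx_i}\in\cZ$.
\end{proof}

The proof divides only by~2, which is what rules out congruence obstructions. We
now remove the formal weights. Let $\Gamma$ be the trivial group when working
with detailed modes, and the group of the $2^m$ within-individual exchanges when
working with condensed modes. It acts on~$\mathcal{A}$ by automorphisms.

\begin{claim}\label{cm:open}
There is an open set $\Omega\subseteq G$, containing a $\Gamma$-invariant
point~$V_*$, such that every dyadic $V\in\Omega$ encodes an admissible weighted
pedigree. Its size is $O(b)$ if $2^bV$ is integral and $b\ge1$.
\end{claim}

\begin{proof}
Let $\mathcal{P}\subseteq G$ consist of the encodings of weighted pedigrees that
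are admissible, except that the total weights of sample genes may be arbitrarily
large. This set is closed under products, under~$\Gamma$, and under
$\delta_\alpha$ for non-negative dyadic~$\alpha$.

Fix $\tau\ne\emptyset$. By Claims \ref{cm:generate} and~\ref{cm:network}(ii),
$1+\mu_\tau=U(w)$ for a weighted pedigree with formal dyadic weights~$w$. Choose
admissible weights~$w_0$ that are positive on the same arcs. Let $d$ bound the
degree of $\log U$ as a polynomial in the weights. For a large integer~$j$, the
weights
\[
w_t=w_0+t2^{-j}(w-w_0),\qquad t=0,1,\dotsc,d,
\]
are admissible, and $t=2^j$ gives~$w$. By Newton's forward difference formula,
the value at~$2^j$ of a polynomial of degree at most~$d$ is an {\em integer}
combination of its values at $0,\dotsc,d$. Apply this to $\log U(w_t)$,
exponentiate, and separate the positive and negative exponents. We obtain
\[
U^+=U^-(1+\mu_\tau)\qquad\text{with }U^+,U^-\in\mathcal{P}.
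\]

Choose $i\in\supp\tau$, and let $\delta_t^i$ scale only source~$i$, by the
factor~$t$. Write $U^-=a+a'$, where $a'$ collects the terms whose support
contains~$i$. Since $(a')^2=0$, the product $(a+ta')(a+(1-t)a')$ does not depend
on~$t$. Therefore
\[
W_\tau(t):=\delta_t^i(U^+)\,\delta_{1-t}^i(U^-)=W_\tau(0)(1+t\mu_\tau),
\]
and $W_\tau(t)\in\mathcal{P}$ for all dyadic $t\in[0,1]$.

For $\mathbf{t}=(t_\tau)_{\tau\ne\emptyset}$, put
\[
W(\mathbf{t})=\prod_\tau W_\tau(t_\tau)=W(\mathbf{0})\prod_\tau(1+t_\tau\mu_\tau).
\]
In $\prod_\tau(1+t_\tau\mu_\tau)$, the coefficient of~$\mu_\tau$ is $t_\tau$
plus an integer polynomial in variables of smaller support. So $W$ is a
bijection onto~$G$, and both $W$ and its inverse are polynomial maps with dyadic
coefficients. Let $\mathbf{t}_*$ have all coordinates equal to~$1/2$, and set
\[
V(\mathbf{t})=\delta_\lambda\Bigl(W(\mathbf{t})
\prod_{\gamma\in\Gamma,\ \gamma\ne1}\gamma W(\mathbf{t}_*)\Bigr).
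\]
The underlying weighted pedigree is fixed, apart from its sample weights, which
are affine in~$\mathbf{t}$. Take $\lambda$ to be a power of~$1/2$ small enough
that all sample totals are below~1 when $0\le t_\tau\le1$. The map~$V$ again has
a polynomial inverse with dyadic coefficients. The image~$\Omega$ of the open
unit cube and the point $V_*=V(\mathbf{t}_*)$ have the required properties.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:exact}]
Identify a distribution over modes with the $\Gamma$-invariant distribution over
partitions obtained by spreading each probability evenly over its orbit. Orbit
sizes are powers of two, so dyadic points correspond to dyadic points. Then $\J$
becomes a subset of the group~$G^\Gamma$ of invariant elements, and distances
change by bounded factors. A pedigree with detailed encoding~$U$ is represented
by the average~$\bar U$ of~$U$ over~$\Gamma$.

Put $\Omega^\Gamma=\Omega\cap G^\Gamma$. For $\beta=2^{-j}$ with $j\ge1$, define
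\[
T_\beta(X,V)=\delta_{1-\beta}(X)\,\delta_\beta(V).
\]
Suppose that $U$ encodes an admissible weighted pedigree and that
$V\in\Omega^\Gamma$ is dyadic. By Claim~\ref{cm:open}, scaling and gluing,
$T_\beta(U,V)$ encodes an admissible weighted pedigree. Since $V$ is invariant,
its average over~$\Gamma$ is $T_\beta(\bar U,V)$. Claim~\ref{cm:realize} gives
\begin{equation}\label{eq:glue}
T_\beta(\bar U,V)\in\J .
\end{equation}
The points~$\bar U$ are dense in~$\cJ$ by Appendix~\ref{app:small}. Hence
$T_\beta$ maps $\cJ\times\Omega^\Gamma$ into~$\cJ$.

\step{Part (i).}
For fixed~$X$, the map $V\mapsto T_\beta(X,V)$ is a homeomorphism of~$G^\Gamma$.
So the affine map $X\mapsto T_\beta(X,V_*)$ sends $\cJ$ into its interior. As
$\beta\to0$, this map tends to the identity. It follows that the interior is
dense in~$\cJ$. The determinant of the map tends to~1, so the interior has the
same volume as~$\cJ$.

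\step{Parts (ii) and (iii).}
Attainable points are dyadic. Conversely, suppose that $2^bX$ is integral and
that $\cJ$ contains the ball of radius~$\epsilon$ around~$X$. The point
\[
X_0=\delta_{1-\beta}^{-1}\bigl(X\,(\delta_\beta V_*)^{-1}\bigr)
\]
satisfies $T_\beta(X_0,V_*)=X$. It is within $O(\beta)$ of~$X$, uniformly over
the simplex. Choose $\beta=2^{-j}$ of order~$\epsilon$, small enough that
$X_0\in\cJ$. For $0<\eta\le1/2$, Appendix~\ref{app:small} gives an admissible
weighted pedigree of size $s=O(\eta^{-6}\log^2(1/\eta))$ with
$\|\bar U-X_0\|\le\eta$. Define
\[
V=\delta_\beta^{-1}\bigl(X\,(\delta_{1-\beta}\bar U)^{-1}\bigr).
\]
Then $V$ is invariant and $T_\beta(\bar U,V)=X$. It is dyadic, because inversion
in~$G$ has integer coefficients and $\delta_\beta^{-1}$ multiplies coordinates
by powers of two. Also $\|V-V_*\|=O(\eta\beta^{-n})$. If $\eta$ is a
sufficiently small constant times~$\beta^n$, then $V\in\Omega^\Gamma$, and
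\eqref{eq:glue} shows that $X\in\J$.

With this choice, $s=O(\epsilon^{-12m}\log^2(1/\epsilon))=O(\epsilon^{-13m})$.
The coordinates of~$\bar U$ have denominators $2^{O(s)}$, so those of~$V$ have
denominators $2^{O(b+s+j)}$. Each sample gene has a bounded number of non-zero
weights in both parts. The glued weighted pedigree therefore has size
$O(b+s+j)=O(b+\epsilon^{-13m})$, and Claim~\ref{cm:realize} proves~(iii).
\end{proof}

\begin{proof}[ of Corollary~\ref{cor:decide}]
Let $\J_\epsilon$ be the finite, computable set of vectors attained by pedigrees
whose size is at most~\eqref{eq:size}. By Theorem~\ref{tm:small}, the distances
from~$\bD$ to $\J_\epsilon$ and to~$\cJ$ differ by at most~$\epsilon$. This
proves the first assertion.

To decide attainability, reject $\bD$ if it is not dyadic. Otherwise run through
$\epsilon=1/2,1/4,\dotsc$. Accept if $\bD\in\J_\epsilon$, and reject if its
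distance from~$\J_\epsilon$ exceeds~$\epsilon$. Every answer is correct. The
search fails to stop only at dyadic points of $\cJ\setminus\J$, and these lie on
the boundary by Theorem~\ref{tm:exact}(ii).
\end{proof}

\section{Indistinguishable family trees}\label{app:ident}

\begin{proof}[ of Theorem~\ref{tm:transfer}]
The space~$\mathcal{N}$ is defined by rational equations, so its dyadic points
are dense in it. Its vectors have coordinate sum zero, since each mode gives a
probability distribution over genotypes. If $\bD$ is a dyadic interior point and
$\bz\in\mathcal{N}$ is small and dyadic, then both $\bD$ and $\bD+\bz$ are
attainable by Theorem~\ref{tm:exact}(ii). This proves the first assertion.

If $\theta$ agrees on indistinguishable pedigrees, then the polynomial
$\theta(\bD+\bz)-\theta(\bD)$ vanishes at all these pairs $(\bD,\bz)$. By
Theorem~\ref{tm:exact}(i), they are dense in a non-empty open subset of
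$\{\sum_i\Delta_i=1\}\times\mathcal{N}$. So the polynomial vanishes identically
on that space. The converse is immediate.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:ambiguity}]
Write a common null vector of the two loci in each of the two
bases~\eqref{eq:null}. Its ninth coordinate shows that the two coefficients
of~$\bz_2$ agree. Its first coordinate then shows that they vanish, since the
values of~$pq$ differ. So the identity coefficients differ by $\xi\bz_1$, which
leaves $\FA$ and~$\FB$ unchanged. As $\xi$ is the difference of the two values
of~$\Delta_2$, it suffices to show that $\Delta_2\le\FA\FB$ in every pedigree.

Condition on the two lineages of~A, and let $S$ be the set of genes they visit.
This reveals only choices made within~$S$. Mode~2 requires that A's lineages
meet, and that B's lineages meet while avoiding~$S$. For a fixed set~$S$, the
latter event depends only on choices outside~$S$. Its conditional probability
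thus equals its unconditional probability, which is at most~$\FB$. Hence
$\Delta_2\le\FA\FB$.

For equality, we describe the pedigrees of Table~\ref{tbl:twins}. Unnamed
intermediate relatives are distinct, and all unspecified parents are distinct
founders. Let $a_1,b_1$ be the paternal and $a_2,b_2$ the maternal genes of A
and~B.

\step{Pedigree I.}
A founder couple $v,v'$ have two children: A's father, and a parent of B's
father. In addition, $v$ is a grandparent of A's mother, and $v'$ is a
great-grandparent of B's mother. The lineage of~$a_1$ reaches each of $v,v'$
with probability~$1/2$, and that of~$b_1$ reaches each with probability~$1/4$.
The lineage of~$a_2$ reaches~$v$ with probability~$1/4$, and that of~$b_2$
reaches~$v'$ with probability~$1/8$. The four lineages are independent.

\step{Pedigree II.}
A female founder~$r$ and a male founder~$r'$ have a child~$c$, who has a
child~$h$. The father of~A is a child of~$h$ and a founder~$e$, and the mother
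of~A is~$r$. The father of~B is a grandchild of~$h$. The mother of~B is a
daughter of~$r'$ and a grandchild of~$e$. The lineages of $a_1$ and~$b_1$ can
reach $r$ or~$r'$ only through the gene that $h$ received from~$c$. They visit
this gene independently, with probabilities $1/4$ and~$1/8$. In particular, it
is impossible for one of them to reach~$r$ and the other~$r'$.

\smallskip
In both pedigrees $a_2$ and~$b_2$ are never IBD. Writing $\sim$ for identity by
descent, we get $\Delta_1=0$, $\Delta_3=\PROB\{a_1\sim a_2\sim b_1\}$ and
$\Delta_5=\PROB\{a_1\sim b_1\sim b_2\}$. Multiplying the transmission
probabilities gives, in both cases,
\[
\FA=\tfrac1{16},\qquad\FB=\tfrac1{64},\qquad
\Delta_3=\tfrac1{128},\qquad\Delta_5=\tfrac1{256}.
\]
The other probabilities that we need are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lccccc}
&\PROB\{a_1\sim b_1\}&\PROB\{a_1\sim b_2\}&\PROB\{a_2\sim b_1\}&\Delta_2&\Delta_7\\
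\hline
\text{I}&\frac18&\frac1{32}&\frac1{32}&\frac1{16}\cdot\frac1{64}&\frac1{32}\cdot\frac1{32}\\
\text{II}&\frac1{16}&\frac1{32}+\frac1{16}&\frac1{32}&0&\frac1{16}\cdot\frac1{32}
\end{array}
\]
In Pedigree~II, the two terms of $\PROB\{a_1\sim b_2\}$ come from $r'$ and~$e$,
and only the route through~$e$ is compatible with $a_2\sim b_1$. The rest of
Table~\ref{tbl:twins} follows from \eqref{eq:inbreeding}, from
$\sum_i\Delta_i=1$, and from
\[
4\Delta_1+2(\Delta_3+\Delta_5+\Delta_7)+\Delta_8
=\sum_{i,j}\PROB\{a_i\sim b_j\}=\tfrac3{16}.
\]
The two vectors differ by $\bz_1/1024=\FA\FB\,\bz_1$.

Finally, in both pedigrees replace each parent of A and~B by a new child of that
parent and a new founder. This multiplies each probability of IBD between two
genes by~$1/4$. It multiplies $\Delta_3,\Delta_5$ by~$1/8$ and
$\Delta_2,\Delta_7$ by~$1/16$. The vectors still differ by $\FA\FB\,\bz_1$, and
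repeating the step makes $\FA$ and~$\FB$ arbitrarily small.
\end{proof}

\end{document}
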